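# A DENOISING TRAJECTORY IS WORTH ONE STEP: THE MINIMAX AUROC OF DIFFUSION-BASED ANOMALY DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion-based anomaly detection (AD) was recently observed to often work best with a single denoising step. The existing explanation compares Euler solvers on Gaussian mixtures with an exact velocity field. In this work, we ask how well *any* algorithm can do with a *learned* denoiser, and we answer exactly in the high-dimensional minimax sense. We assume only a bound on the denoising error of normal data and a bound on the density of anomalies. We determine the minimax AUROC of detectors that make $K$ arbitrary adaptive calls to the denoiser, and show that $K$ parallel one-step reconstructions attain it. The value is the same for detectors that run $K$ entire denoising trajectories, with any solver, subexponentially many steps, and any scoring rule. This holds even if the denoiser is exponentially close to Bayes-optimal on normal data. The result gives a sharp entropy threshold for reliable detection and shows that two one-step reconstructions can succeed where every single trajectory fails. We also derive a minimax noise schedule in closed form.

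## 1 INTRODUCTION

A diffusion model trained on normal data detects anomalies by adding noise to a test sample, reconstructing it, and measuring the error. Anonymous (2026) found, across many benchmarks, that one denoising step often gives the best accuracy. They named this *one-step optimality* and proposed the one-step detector ODD. They also proved that one Euler step beats several when the data are an isotropic Gaussian mixture, the velocity is exact, and the posterior over components behaves ideally along the trajectory.

That theorem leaves open whether iteration itself is useless. A better solver or scoring rule might extract something that the Euler reconstruction error misses. Moreover, a trained network has no reason to follow the exact velocity on anomalies, which it has never seen. The underlying question is therefore: *what is the best way to use a learned denoiser for AD?*

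We solve this problem in a minimax formulation. Some uniformity over the data is necessary, since a detector built for one known distribution needs no denoiser at all. Our contributions are:

- We prove a finite-dimensional detection guarantee for one-step reconstructions that holds for every network (Theorem 4.1).
- We determine the minimax AUROC of all $K$-call detectors and of all $K$-trajectory detectors. The two values coincide, and parallel one-step reconstructions attain them (Theorem 3.1).
- We find the minimax choice of $K$ noise levels when the loss curve is unknown (Theorem 5.1).

## 2 PRELIMINARIES AND PROBLEM SETUP

### 2.1 Problem Statement

**Denoisers.** A *view* of $x\in\mathbb R^d$ at *level* $\gamma>0$ is $y_\gamma=x+z/\sqrt\gamma$, with $z\sim\mathcal N(0,I_d)$. Higher levels are less noisy. A *denoiser* is any measurable map $D:\mathbb R^d\times(0,\Gamma]\to\mathbb R^d$, and one evaluation is a *call*. In flow matching notation, $\gamma=(1-\tau)^2/\tau^2$, $y_\gamma=x_\tau/(1-\tau)$, and $D(y_\gamma,\gamma)=x_\tau-\tau v_\theta(x_\tau,\tau)$ is the ODD reconstruction.

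**Loss curves.** A *loss curve* is a function

$$m(\gamma)=\frac1{\gamma+u(\gamma)},\qquad u \text{ continuous and nondecreasing on }[0,\Gamma],\quad u(0)=1 .$$

The per-coordinate minimum mean square error (MMSE) of every distribution with unit average variance has this form, by the single-crossing property (see Bustin & Shamai, 2013). We set $u(\gamma)=u(\Gamma)$ for $\gamma>\Gamma$. A sample $x$ *passes level* $\gamma$ if

$$\|x-D(y_\gamma,\gamma)\|^2\le d\,m(\gamma).$$

It passes level $0$ if $\|x\|^2\le d$, which requires no call.

**Problem setting.** An instance consists of a normal distribution $P$, a denoiser $D$, and an anomaly distribution $Q$ with density $q$. It belongs to $\mathcal C_d(m,h)$ if:

- **(N)** for each $\gamma\in[0,\Gamma]$, a sample from $P$ passes level $\gamma$ with probability at least $1-1/d$;
- **(A)** $Q\{q>e^{-dh}\}\le 1/d$.

Condition (N) can be checked on held-out normal data. Condition (A) says that anomalies have at least $h$ nats of entropy per coordinate, in the spirit of minimum-volume AD (Scott & Nowak, 2006). It holds for $x^N+a$ whenever $a$ is independent of $x^N$ and has density at most $e^{-dh}$. Nothing is assumed about how $D$ acts on anomalies.

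### 2.2 Diffusion Models for Anomaly Detection

Fix a *budget* of size $e^{o(d)}$. A detector knows $m$ and $h$, may be randomized, and has unlimited computation. It first *prepares*, using normal samples and calls up to the budget. It then scores a test point $x$ in one of the following ways.

**$K$-call detectors** make at most $K$ calls. The inputs and levels may depend arbitrarily on $x$ and on earlier answers. The score is any function of everything observed.

**$K$-trajectory detectors** choose $K$ starting levels without looking at $x$, and form views at those levels with fresh noise. The $K$ noise vectors may be correlated. Each view goes to a separate *sampler*. A sampler is any procedure that sees its view and the prepared state, and makes calls, up to the budget, at levels no lower than its starting level. The score is any function of $x$, the prepared state, the views, and all answers. This covers reverse-time ODE and SDE solvers of every order.

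**One-step ensembles** draw a set $I$ of at most $K$ levels from a fixed distribution. They form the views $y_\gamma=x+B_\gamma/\gamma$ from one standard Brownian motion $B$. The score is $0$ if $x$ passes every level in $I\cup\{0\}$, and $1$ otherwise. These detectors need no preparation and belong to both classes above. For $K=1$ they are thresholded ODD with a norm check.

The AUROC is the probability that an anomaly scores higher than an independent normal point, with ties counted as $1/2$. Both points are scored from the same prepared state with independent randomness. The *minimax AUROC* of a class is the supremum over its detectors of the infimum over $\mathcal C_d(m,h)$.

## 3 FINDINGS: MINIMAX ONE-STEP OPTIMALITY

For a finite set $S=\{\gamma_1<\dots<\gamma_r\}\subset(0,\Gamma]$, put $\gamma_0=0$ and

$$H(S)=\frac12\sum_{k=1}^r\log\big(1+(\gamma_k-\gamma_{k-1})m(\gamma_{k-1})\big)+\frac12\log\big(2\pi e\,m(\gamma_r)\big).\tag{1}$$

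We will see that $H(S)$ is the largest entropy of a distribution that can pass all levels in $S\cup\{0\}$. Define

$$\beta_K(h)=\inf_{\pi}\ \sup_{S:\,H(S)\ge h}\ \Pr_{I\sim\pi}[I\subseteq S],\qquad h_K=\min_{|I|\le K}H(I).\tag{2}$$

Here $\pi$ ranges over finitely supported distributions on sets of at most $K$ levels, and an empty supremum is $0$. The function $\beta_K$ is nonincreasing and does not depend on $d$.

**Theorem 3.1** (Minimax one-step optimality)**.** *Fix a loss curve $m$, an integer $K\ge1$, $h\in\mathbb R$, and $\varepsilon>0$. There is $c>0$ such that the following hold for all large $d$.*

*(a) Some one-step ensemble with $K$ calls satisfies, on every instance in $\mathcal C_d(m,h)$,*

$$\mathrm{AUROC}\ge1-\tfrac12\beta_K(h-\varepsilon)-\varepsilon .$$

*(b) For every $K$-call or $K$-trajectory detector, some instance in $\mathcal C_d(m,h)$ has*

$$\mathrm{AUROC}\le1-\tfrac12\beta_K(h+\varepsilon)+e^{-cd}$$

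*and also satisfies*

$$\sup_{0<\gamma\le\Gamma}\mathbb E_P\big\|D(y_\gamma,\gamma)-\mathbb E_P[x\mid y_\gamma]\big\|^2\le e^{-cd}.\tag{3}$$

*Hence, at every continuity point of $\beta_K$, and so for all but countably many $h$, the minimax AUROC of each of the three classes converges to $1-\beta_K(h)/2$.*

The proof is given in §4 and Appendix A. The following consequences are proved in §A.6.

**Finding 1: Reliable detection has a sharp threshold.** For all three classes, the minimax AUROC tends to $1$ if $h>h_K$. It stays bounded away from $1$ if $h<h_K$.

**Finding 2: A trajectory is worth its first step.** Fix a starting level $\gamma$, as in Anonymous (2026). The critical entropy is

$$H(\{\gamma\})=\tfrac12\log\big(2\pi e\,(1+\gamma)\,m(\gamma)\big).$$

Above it, one step achieves AUROC tending to $1$. Below it, the minimax AUROC of one trajectory started at $\gamma$ tends to $1/2$, whatever the solver and scoring rule.

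**Finding 3: Extra calls help at other noise levels.** If $u$ is not constant, then $h_{K+1}<h_K$ for every $K$. In particular, for $h_2<h<h_1$, two parallel one-step reconstructions achieve AUROC tending to $1$. A trajectory from any fixed level has worst-case AUROC at most $1/2+o(1)$.

## 4 UNDERSTANDING MINIMAX ONE-STEP OPTIMALITY

### 4.1 No Network Can Leak Too Many Anomalies

**Theorem 4.1** (Leakage bound)**.** *Let $D$ be any denoiser, let $S$ contain $r$ levels, and let $Q$ satisfy (A) with $h\ge H(S)+\varepsilon$, where $\varepsilon>0$. For $x\sim Q$ and $y_\gamma=x+B_\gamma/\gamma$,*

$$\Pr\big[x\text{ passes every level in }S\cup\{0\}\big]\le \frac1d+e^{-d\varepsilon/2}+e^{-d\varepsilon^2/(4r+4)}.$$

**Remarks.** See §A.1 for the proof, and §A.2 for the deduction of Theorem 3.1(a). The injected noise limits how many inputs a network can reconstruct, however it was trained.

### 4.2 Analysis Setup for the Converse

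We build a random tree whose visible branches generate normal data. Anomalies use additional branches, which the denoiser recognizes at some levels and ignores at others.

**Parameters.** Fix $\eta\in(0,1]$ and a large integer $n$, specified in §A.3. Let $\Delta=\Gamma/n$ and $g_i=i\Delta$. For $0\le i<n$, *window $i$* is the interval $(g_i,g_{i+1}]$. Define $\lambda_0>\dots>\lambda_n$ and, for $a<b$, the increasing functions $C_{ab}$ by

$$\frac1{\lambda_l}=u(g_l)+\eta+\frac{\eta l}{n},\qquad C_{ab}(\gamma)=\frac12\log\frac{\lambda_a+1/\gamma}{\lambda_b+1/\gamma}.$$

Put $\gamma_0^*=0$, $\gamma_n^*=\infty$, and $\gamma_b^*=g_b-\Delta/2$ otherwise. Set $R_{ab}=C_{ab}(\gamma_b^*)$. For $b<n$, set $\theta_{ab}=C_{ab}(g_b-\Delta/4)$, so that

$$R_{ab}<\theta_{ab}<C_{ab}(g_b).\tag{4}$$

Fix $S\subseteq\{0,\dots,n-1\}$ containing $0$, and write $H(S)$ for $H(\{g_i:i\in S,\ i>0\})$. A *gap* is a maximal integer interval $[a,b)$ in $\{0,\dots,n-1\}\setminus S$. Thus $1\le a<b\le n$.

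**The tree.** The tree has depth $n$. Each node at depth $l-1$ has $N_l=\lceil e^{dR_{l-1,l}}\rceil$ *ordinary* children. For each gap $[a,b)$, each node at depth $a$ also has

$$\Big\lceil\exp\Big(dR_{ab}-d\sum_{l=a+2}^bR_{l-1,l}\Big)\Big\rceil\ \ge N_{a+1}$$

*hidden* children. It therefore has $\Theta(e^{dR_{ab}})$ descendants at depth $b$ through hidden children.

Each node $w$ has a center $\mu_w$. The root has center $0$. A node at depth $l$ adds an independent $\mathcal N(0,(\lambda_{l-1}-\lambda_l)I_d)$ increment to its parent's center. Write $w|l$ for the ancestor of $w$ at depth $l$. A node is *normal* if its path uses only ordinary children.

**The distributions.** To sample $P$, choose a uniform ordinary child at each step and add $\mathcal N(0,\lambda_nI_d)$ to the center of the resulting leaf. To sample $Q$, do the same, but choose a uniform hidden child whenever hidden children exist.

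**The denoiser.** A node $w$ at depth $i<n$ is *visible* unless there is a gap $[a,b)$ with $a<i<b$ for which $w|(a+1)$ is a hidden child. It *matches* $y$ if it satisfies the *$(a,b)$-test*

$$\sin\angle\big(\mu_{w|b}-\mu_{w|a},\ y-\mu_{w|a}\big)\le e^{-\theta_{ab}}\tag{5}$$

for all $0\le a<b\le i$. The sine is taken to be $1$ if a vector vanishes.

Consider a call $(y,\gamma)$ in window $i$. If exactly one visible node $w$ at depth $i$ matches $y$, the denoiser *selects* $w$ and returns

$$\rho y+(1-\rho)\bar\mu,\qquad \bar\mu=\sum_v\operatorname{softmax}_v\big(\langle\kappa y,\mu_v\rangle-\tfrac\kappa2\|\mu_v\|^2\big)\,\mu_v .\tag{6}$$

Here $v$ ranges over the ordinary children of $w$, $\kappa=(\lambda_{i+1}+1/\gamma)^{-1}$, and $\rho=\kappa\lambda_{i+1}$. If no node is selected, it returns $0$.

We compute $\bar\mu$ with finite precision. First, $(\kappa y,\kappa)$ is rounded to $e^{-d}\mathbb Z^{d+1}$. The resulting average is then rounded to $\delta(\mathbb Z^d+\zeta)$, where $\delta$ is exponentially small and is fixed in §A.5. The shifts $\zeta$ are uniform on $[0,1)^d$ and independent for each node and each rounded input. They are drawn once, as part of the tree, so $D$ is deterministic given the tree.

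Call a quantity *negligible* if it is at most $e^{-cd}$ for all large $d$, with $c=c(m,\eta,n)>0$. An event holds *w.h.p.* if its complement has negligible probability.

**Proposition 4.2** (The instance is valid)**.** *W.h.p. over the tree, $(P,D,Q)$ belongs to $\mathcal C_d(m,H(S)-3\eta)$ and satisfies (3).*

The proof is in §A.4.

### 4.3 Neither Adaptivity nor Iteration Helps

Let $D_0$ be defined like $D$, but using only normal nodes. In the *reference experiment*, the detector uses $D_0$ to prepare and to score independent points $x^\circ,x\sim P$. Let $J$ be the set of windows containing the $K$ calls, or the $K$ starting levels, used for $x$. The law of this experiment, including the random normal subtree, does not depend on $S$. In the *real experiment*, the detector uses $D$, with $x^\circ\sim P$ and $x\sim Q$.

**Proposition 4.3** (Anomalies imitate normal samples)**.** *For every $K$-call or $K$-trajectory detector, the experiments can be coupled so that, w.h.p., either $J\not\subseteq S$ or they produce the same pair of scores.*

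**Remarks.** The proof is in §A.5. It turns a normal sample into an anomaly by moving its branch into hidden positions. Calls in the windows of $S$ cannot see this change. A trajectory does visit other windows, but by then it has left the sample's branch, because its view is too noisy to identify that branch.

*Proof of Theorem 3.1(b).* Put $\beta=\beta_K(h+\varepsilon)$. If $\beta=0$, take a narrow Gaussian $P$, its Bayes denoiser, and a wide Gaussian $Q$. Otherwise let $\eta=\min(1,\varepsilon/3)$.

Restrict both players in (2) to the grid $\{g_1,\dots,g_{n-1}\}$. Removing levels cannot decrease $H$ (§A.2), so the maximizing player loses nothing against a grid-supported $\pi$. The finite game therefore has value at least $\beta$. By the minimax theorem, there is a distribution $\nu$ on grid sets with $H(S)\ge h+\varepsilon$ such that

$$\nu\{S:J\subseteq S\}\ge\beta\quad\text{whenever }|J|\le K .$$

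As in §4.2, index $0$ is included in every $S$.

Let $F$ equal $1$, $1/2$, or $0$ according as $x$ scores below, equal to, or above $x^\circ$. In the reference experiment the scores are exchangeable, so $\mathbb E_{\rm ref}F=1/2$. Proposition 4.3 gives

$$\mathbb E_{S\sim\nu}\,\mathbb E_{\rm real}F\ \ge\ \mathbb E_{\rm ref}\big[F\,\nu\{S:J\subseteq S\}\big]-e^{-cd}\ \ge\ \beta/2-e^{-cd}.$$

The left side is the average of $1-\mathrm{AUROC}$ over the random instance. Discarding the trees excluded by Proposition 4.2 changes this average negligibly. Some remaining instance satisfies (b). ∎

## 5 PUTTING MINIMAX OPTIMALITY INTO PRACTICE

A set of levels $I$ detects anomalies above entropy $H(I)$. As the levels fill $(0,\Gamma]$, this threshold decreases to

$$h_\infty=\frac12\int_0^\Gamma m(\gamma)\,d\gamma+\frac12\log\big(2\pi e\,m(\Gamma)\big).$$

If $m$ is known, one minimizes (1). Otherwise there is an explicit best schedule.

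**Theorem 5.1** (Minimax schedule)**.** *Let $U>1$, $\cosh T=\sqrt U$, and $\ell=T/(K+1)$. Then*

$$\min_{|I|=K}\ \sup_{u\le U}\big(H(I)-h_\infty\big)=(K+1)\log\cosh\ell\ \le\ \frac{T^2}{2(K+1)} .$$

*The supremum is over loss curves on any range $[0,\Gamma]$ containing $I$. The minimum is attained by*

$$\gamma_k=\sqrt U\,\frac{\sinh(k\ell)}{\sinh(T-k\ell)},\qquad k=1,\dots,K .$$

**Remarks.** See §A.7 for the proof. For an MMSE curve, $u\le U$ holds whenever normal data contain independent Gaussian noise of variance $1/U$. For ODD, the theorem gives $\gamma=\sqrt U$, that is, $\tau=1/(1+U^{1/4})$ on normalized features.

## 6 RELATED WORK

**Diffusion-based anomaly detection.** Our question comes from Anonymous (2026). Their theorem compares Euler schedules on a given mixture, whereas ours compares all detectors in the worst case. Using several noise levels is an established practice: Mahmood et al. (2021) combine score norms, and Graham et al. (2023) combine multi-step reconstructions. Zhang et al. (2026) bound the testing errors of a particular masked-diffusion score. We know of no earlier optimality result over all detectors with a given number of calls or trajectories.

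**Entropy and denoising error.** Bustin & Shamai (2013) found the largest rate of a Gaussian channel code under finitely many MMSE constraints, and showed that superposition codes attain it. Formula (1) is the differential-entropy form of their rate, and our tree is a superposition code. Yuan et al. (2014) use many thin layers to match a prescribed error curve. Theorem 4.1 is a strong-converse version of the Bustin–Shamai bound. Its proof uses the Gaussian reverse chain familiar from diffusion likelihood bounds (Kingma et al., 2021; Bao et al., 2022; Kong et al., 2023). These works do not consider adaptive access to a denoiser.

**Query lower bounds.** Xun & Price (2026) prove sampling lower bounds using random codebooks, an oracle that is switched off away from the codewords, and coupling to a reference run. Kou & Wang (2026) add a sequence of gated codebooks to bound parallel rounds. We use these ideas. Detection poses a further difficulty, because the algorithm already holds the sample and the denoiser will reveal its codewords. Proposition 4.3 addresses this by making everything revealed about an anomaly look normal.

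## 7 CONCLUSION

In the high-dimensional minimax sense, $K$ parallel one-step reconstructions are as good as any $K$ calls and any $K$ denoising trajectories. The result concerns fixed $K$, black-box access, and anomalies described by entropy. It does not exclude gains from iteration on particular datasets. Such gains must use structure beyond (N), (A), and accuracy on the training distribution.

## A PROOFS

Throughout, $\phi_s$ denotes the density of $\mathcal N(0,sI_d)$.

### A.1 Proof of Theorem 4.1

Write $\Delta_k=\gamma_k-\gamma_{k-1}$, $m_k=m(\gamma_k)$, $\hat x_k=D(y_{\gamma_k},\gamma_k)$, and $\hat x_0=0$. Let

$$o_k=x+\frac{B_{\gamma_k}-B_{\gamma_{k-1}}}{\Delta_k}=x+\frac{z_k}{\sqrt{\Delta_k}} .$$

The $z_k$ are independent standard Gaussians, and $\hat x_k$ is a function of $o_1,\dots,o_k$. Consider

$$\Lambda=\frac{\phi_{m_r}(x-\hat x_r)\prod_{k=1}^r\phi_{m_{k-1}+1/\Delta_k}(o_k-\hat x_{k-1})}{q(x)\prod_{k=1}^r\phi_{1/\Delta_k}(o_k-x)} .$$

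The denominator is the density of $(x,o_1,\dots,o_r)$. The numerator integrates to one, in the order $x,o_r,\dots,o_1$. Hence $\mathbb E\Lambda\le1$.

Put $b_k=\Delta_km_{k-1}$ and $p_k=b_k/(1+b_k)$. Let $a_k=\sqrt{\Delta_k}(x-\hat x_{k-1})/(1+b_k)$ if $x$ passes level $\gamma_{k-1}$, and $a_k=0$ otherwise. Define

$$W_k=\tfrac{p_k}2\big(d-\|z_k\|^2\big)+\langle a_k,z_k\rangle .$$

Suppose that $x$ passes all levels and $q(x)\le e^{-dh}$. Expanding the Gaussian densities gives

$$\log\Lambda\ge d\big(h-H(S)\big)-\sum_kW_k\ge d\varepsilon-\sum_kW_k .$$

So either $\Lambda\ge e^{d\varepsilon/2}$, which has probability at most $e^{-d\varepsilon/2}$, or $\sum_kW_k\ge d\varepsilon/2$.

The vector $a_k$ is determined by $x,z_1,\dots,z_{k-1}$, and $\|a_k\|^2\le dp_k(1-p_k)$. Conditionally on these variables, for $t\ge0$,

$$\log\mathbb E\,e^{tW_k}=\frac d2\big(tp_k-\log(1+tp_k)\big)+\frac{t^2\|a_k\|^2}{2(1+tp_k)}\le\frac{dt^2p_k(2-p_k)}4\le\frac{dt^2}4 .$$

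Chernoff's bound with $t=\varepsilon/(r+1)$ bounds the second alternative by $e^{-d\varepsilon^2/(4r+4)}$. Condition (A) contributes the remaining $1/d$. ∎

### A.2 Properties of $H$ and Proof of Theorem 3.1(a)

For bounded measurable $f:[0,\infty)\to[1,\infty)$, define

$$\mathcal H[f]=\frac12\log(2\pi e)+\frac12\int_0^\infty\Big(\frac1{\gamma+f(\gamma)}-\frac1{\gamma+1}\Big)d\gamma .$$

Let $u_S(\gamma)=u(\max\{s\in S\cup\{0\}:s\le\gamma\})$. Direct integration gives $H(S)=\mathcal H[u_S]$ and $h_\infty=\mathcal H[u]$. In particular, removing levels cannot decrease $H$.

For $s,t\ge0$ we also have

$$f(\gamma)\le\tilde f(\gamma+s)+t\ \text{ for all }\gamma\quad\Longrightarrow\quad\mathcal H[f]\ge\mathcal H[\tilde f]-\frac{s+t}2 .\tag{7}$$

Indeed, $(\gamma+f(\gamma))^{-1}\ge(\gamma+s+\tilde f(\gamma+s))^{-1}-t(1+\gamma)^{-2}$. Shifting the variable of integration by $s$ loses at most $s$.

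*Proof of Theorem 3.1(a).* Choose $\pi$ within $\varepsilon$ of the infimum defining $\beta_K(h-\varepsilon)$. Let $G$ be the finite set of all levels it uses. By (N), the ensemble rejects a normal point with probability at most $(K+1)/d$.

For $x\sim Q$, let $S_x$ be the set of levels in $G$ that $x$ passes. It is independent of $I\sim\pi$. Acceptance requires that $x$ pass level $0$ and that $I\subseteq S_x$. By Theorem 4.1 and a union bound over subsets of $G$, the probability that $x$ passes level $0$ and $H(S_x)<h-\varepsilon$ is $o(1)$, uniformly over instances. So the miss probability is at most $\beta_K(h-\varepsilon)+\varepsilon+o(1)$.

For a binary score, $1-\mathrm{AUROC}$ is half the sum of the two error probabilities. ∎

### A.3 Basic Properties of the Tree

We use exponential concentration of Gaussian norms and inner products without further comment. By Markov's inequality, a nonnegative function of the tree with negligible mean is negligible w.h.p.

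If $\xi$ is an isotropic centered Gaussian and $y\ne0$ is independent of it, then $\sin^2\angle(\xi,y)$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$, so

$$\Pr[\sin\angle(\xi,y)\le e^{-\theta}]\le e^{-(d-1)\theta}.\tag{8}$$

**Lemma A.1.** *There are constants $A=A(u(\Gamma))$ and $L=L(m,\eta,n)$ such that, w.h.p.:*

*(i) every increment at depth $l$ has squared norm at most $A(\lambda_{l-1}-\lambda_l)d$;*

*(ii) for every $y$ and every normal node at depth $a\le n-2$, at most $L$ of its ordinary children satisfy the $(a,a+1)$-test.*

*Proof.* Since $R_{ab}\le\frac12\log(\lambda_a/\lambda_b)$, the tree has $O((u(\Gamma)+2)^{d/2})$ nodes. A chi-square tail bound and a union bound give (i).

For (ii), choose $\theta'\in(R_{a,a+1},\theta_{a,a+1})$. Take a net of directions with angular mesh $e^{-\theta'}-e^{-\theta_{a,a+1}}$ and size $e^{O(d)}$. If $L$ children satisfy the test for some $y$, they satisfy the test with $\theta'$ for one net direction. By (8) and a union bound over nodes and directions, this has probability at most

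$$e^{O(d)}\big(N_{a+1}e^{-(d-1)\theta'}\big)^L .$$

This is negligible for a large constant $L$. ∎

**Choice of $n$.** Take $n\ge2$ so large that $\Delta\le\eta$, that $u$ varies by at most $\eta$ on each closed window, and that

$$2\max_l\sqrt{A(\lambda_{l-1}-\lambda_l)}<\min_{0\le\gamma\le\Gamma}\Big(\sqrt{m(\gamma)}-\big(\gamma+u(\gamma)+\eta\big)^{-1/2}\Big).\tag{9}$$

This is possible because $u$ is uniformly continuous and $A$ does not depend on $n$.

The next lemma is the soft-covering argument (Han & Verdú, 1993), applied one layer at a time.

**Lemma A.2.** *Let $v$ be a normal node at depth $k$, and let $\gamma\le g_k+\Delta/4$. Given the tree, consider the law of $y_\gamma$ for a normal sample whose path contains $v$. Its expected total variation distance from $\mathcal N(\mu_v,(\lambda_k+1/\gamma)I_d)$ is negligible.*

*Proof.* Adding noise contracts total variation, so take $\gamma=g_k+\Delta/4$. For $l>k$ we have $\gamma<\gamma_l^*$, and we can choose $r$ with $C_{l-1,l}(\gamma)<r<R_{l-1,l}$.

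Put $s=\lambda_{l-1}+1/\gamma$ and $s'=\lambda_l+1/\gamma$. For sibling increments $\xi_j$, the mixture $N_l^{-1}\sum_j\phi_{s'}(y-\xi_j)$ has mean $\phi_s(y)$. Split each term according to whether $\phi_{s'}(y-\xi_j)/\phi_s(y)$ exceeds $e^{dr}$. When $y=\xi_j+\mathcal N(0,s'I_d)$, the logarithm of this ratio is

$$dC_{l-1,l}(\gamma)+\frac{\|y\|^2}{2s}-\frac{\|y-\xi_j\|^2}{2s'},\tag{10}$$

which is below $dr$ w.h.p. So the large parts have negligible expected mass.

The average of the small parts has variance at most $e^{dr}\phi_s(y)^2/N_l$ at each $y$. Its expected $L^1$ deviation from its mean is thus at most $(e^{dr}/N_l)^{1/2}$, which is negligible. Apply this bound for $l=n,n-1,\dots,k+1$, using convexity and the triangle inequality. ∎

**Lemma A.3** (A view does not identify the next branch)**.** *Let $1\le a<n$. Let $x\sim P$ have leaf $w$, and let $y$ be its view at level $g_a$. Assign weights $\omega_v\in[0,1]$, of total at most $L$, to the ordinary children of $w|a$. The weights may be any functions of $y$, the tree, $w|a$, and independent randomness. Then $\mathbb E\,\omega_{w|(a+1)}$ is negligible, uniformly over these functions.*

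*Proof.* Condition on the tree, on $w|a$, and on the independent randomness. Let $p_v$ be the density of $y$ given the child $v$. Set

$$\tilde p_v=\phi_{\lambda_{a+1}+1/g_a}(\cdot-\mu_v),\qquad\tilde p=\phi_{\lambda_a+1/g_a}(\cdot-\mu_{w|a}).$$

Choose $r$ with $C_{a,a+1}(g_a)<r<R_{a,a+1}$, and write $N=N_{a+1}$. Then

$$\frac1N\sum_v\int\omega_vp_v\le\frac1N\sum_v\Big(\mathrm{TV}(p_v,\tilde p_v)+\int_{\tilde p_v>e^{dr}\tilde p}\tilde p_v\Big)+\frac{Le^{dr}}N .$$

The right side has negligible mean, by Lemma A.2 and (10). ∎

### A.4 Proof of Proposition 4.2

**Selection.** Let $x\sim P$ have leaf $w$, and let $\gamma$ lie in window $i$. We show that $w|i$ is selected w.h.p. For $i=0$ this always happens, so let $i\ge1$.

Averaged over the tree, $\mu_{w|b}-\mu_{w|a}$ and $y_\gamma-\mu_{w|b}$ are independent Gaussians with variances $\lambda_a-\lambda_b$ and $\lambda_b+1/\gamma$. The sine in (5) therefore concentrates at $e^{-C_{ab}(\gamma)}$. By (4), $w|i$ matches w.h.p.

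Any other visible match leaves the true path at some depth $a$. If it leaves through an ordinary child, that child satisfies the $(a,a+1)$-test. If it leaves through a hidden child for the gap $[a,b)$, visibility forces $b\le i$. One of $O(e^{dR_{ab}})$ descendants then satisfies the $(a,b)$-test. These branches are independent of $(y_\gamma,\mu_{w|a})$, so (4) and (8) exclude both cases w.h.p.

To make this uniform in $\gamma$ for a fixed tree, apply Markov's inequality at the $O(d)$ levels $g_i(1+1/d)^j\le g_{i+1}$, always with the selection rule of window $i$. Then use $\phi_{1/\gamma}\le\sqrt e\,\phi_{1/\gamma'}$ for $\gamma'\le\gamma\le\gamma'(1+1/d)$.

**Condition (N).** Work on the event of Lemma A.1. All centers have norm $O(\sqrt d)$, so both roundings change (6) negligibly. When the correct node is selected,

$$\|x-D(y_\gamma,\gamma)\|\le\Big\|(1-\rho)(x-\mu_{w|(i+1)})-\frac{\rho z}{\sqrt\gamma}\Big\|+2\sqrt{A(\lambda_i-\lambda_{i+1})d}+o(1).$$

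The coefficients $1-\rho$ and $\rho/\sqrt\gamma$ lie in $[0,1]$. Uniformly over the window, the square of the first term divided by $d$ therefore concentrates at

$$(1-\rho)^2\lambda_{i+1}+\frac{\rho^2}\gamma=\frac1{\gamma+1/\lambda_{i+1}}\le\frac1{\gamma+u(\gamma)+\eta}.$$

Now (9) gives (N) for $\gamma>0$. Level $0$ follows from $\lambda_0<1$.

**Accuracy.** Fix $\gamma$ in window $i$, and put $\gamma'=g_{i+1}+\Delta/4$. Let $P'$ be the uniform mixture of $\mathcal N(\mu_v,\lambda_{i+1}I_d)$ over normal nodes $v$ at depth $i+1$. The selection argument applies equally to $P'$.

Let $y=y_\gamma$, and let $o$ be a view of the same sample at level $\gamma'-\gamma$ with independent noise. The precision-weighted average of $y$ and $o$ is a view at level $\gamma'$, and $y-o$ is a Gaussian independent of it. By Lemma A.2, w.h.p. over the tree, the laws of $(y,o)$ under $P$ and $P'$ have negligible total variation distance $t$, simultaneously for all $\gamma$ in the window.

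Fix a tree with this property and the preceding ones, and write $D^*=\mathbb E_P[x\mid y]$. The norms of $D$ and $o$ have fourth moments $O(d^2)$ under both laws, uniformly in $\gamma$. The same holds for $D^*$ under $P$. Let $\psi(y)$ be a unit vector in the direction of $D-D^*$. Since $\mathbb E_P[o\mid y]=D^*$, Cauchy–Schwarz gives

$$\mathbb E_P\|D-D^*\|=\mathbb E_P\langle D-o,\psi\rangle\le\mathbb E_{P'}\langle D-o,\psi\rangle+O(\sqrt{dt}).$$

Under $P'$, the unrounded formula (6) at the true node $w|i$ equals $\mathbb E_{P'}[o\mid y,w|i]$. The last expectation is therefore bounded by the rounding error plus $O(\sqrt{d\Pr_{P'}[\text{selection fails}]})$, which is negligible. The inequality $\mathbb EX^2\le(\mathbb EX)^{2/3}(\mathbb EX^4)^{1/3}$ for $X\ge0$ now gives (3).

**Condition (A).** Let $M_l$ be the number of nodes at depth $l$ that the sampling procedure for $Q$ can reach. Put

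$$E_l=\tfrac1d\log M_l+\tfrac12\log(2\pi e\lambda_l).$$

The layers below depth $l$ split into complete gaps and single ordinary layers. Since $R_{ab}\le\frac12\log(\lambda_a/\lambda_b)$, we have $E_l\ge E_n-o(1)$.

Let $x\sim Q$ have leaf $w$, and condition on $x$ and the centers along $w$. Leaves whose last common ancestor with $w$ has depth $l$ contribute at most $M_l^{-1}\phi_{\lambda_l}(x-\mu_{w|l})$ to the mean of $q(x)$. W.h.p. this is at most $e^{-d(E_l-\eta/2)}$. Markov's inequality yields $q(x)\le e^{-d(E_n-3\eta/4)}$ w.h.p.

It remains to bound $E_n$. Let $0=t_0<\dots<t_p=n$ be the depths that do not satisfy $a<t<b$ for any gap $[a,b)$. Define $f=1/\lambda_{t_j}$ on $[\gamma^*_{t_j},\gamma^*_{t_{j+1}})$ for $j<p$. Integration gives

$$E_n+o(1)=\sum_{j=1}^pR_{t_{j-1}t_j}+\tfrac12\log(2\pi e\lambda_n)=\mathcal H[f].$$

For $j<p$, at least one of $t_j$ and $t_j-1$ belongs to $S$; call it $s$. Then $1/\lambda_{t_j}\le u(g_s)+3\eta$ and $g_s\le\gamma^*_{t_j}+\Delta$. Hence $f(\gamma)\le u_S(\gamma+\Delta)+3\eta$ for all $\gamma$, and (7) gives $\mathcal H[f]\ge H(S)-2\eta$. Thus (A) holds with $h=H(S)-3\eta$, w.h.p. over the tree. ∎

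### A.5 Proof of Proposition 4.3

**The coupling.** Draw a tree $\mathcal T$ and run the reference experiment. Let $w$ be the leaf of $x$. For each gap $[a,b)$, let $v=w|(a+1)$ and choose a uniform hidden child $v'$ of $w|a$. Exchange the positions of $v$ and $v'$, carrying along their subtrees and shifts. All nodes keep their centers, but $v$ becomes hidden and $v'$ becomes ordinary. Call the resulting tree $\mathcal T'$.

The exchanges are independent of the increments and shifts. So $\mathcal T'$ has the same law as $\mathcal T$, and given $\mathcal T'$, the point $x$ has law $Q$. Run the real experiment on $\mathcal T'$ with this $x$. Use the same detector randomness, and the same leaf positions and final Gaussian noises for all normal samples.

It suffices to show that, w.h.p., if $J\subseteq S$ then every sample and every call of the reference run has the same value under $\mathcal T'$. Induction over the calls then makes the runs identical. There are $e^{o(d)}$ samples and calls, so negligible error probabilities can be summed. We discard the failure event of Lemma A.1.

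**Step 1: Hidden branches are not found.** We first compare $D_0$ with the full denoiser of $\mathcal T$. They agree on a call unless some visible non-normal node matches its input.

Such a node first uses a hidden child at some gap $[a,b)$ with $b<n$. Its ancestor at depth $a$ is a normal match, and there are at most $L^n$ of these by Lemma A.1(ii). Its ancestor at depth $b$ satisfies the $(a,b)$-test.

The non-normal increments are independent of the normal subtree and the reference run. By (8), the probability per call and per gap is $O(e^{dR_{ab}-(d-1)\theta_{ab}})$, which is negligible. It remains to compare the full denoisers of $\mathcal T$ and $\mathcal T'$.

**Step 2: Preparation and the score of $x^\circ$ are unchanged.** Every gap has $a\ge1$. An exchange can therefore affect a sample only if its path contains $w|1$. It can affect a call only if $w|1$ matches the input.

In the reference run, the position of $w|1$ is uniform among $N_1$ choices. It is independent of the tree, the preparation, and the scoring of $x^\circ$. By Lemma A.1(ii), each of these samples and calls is affected with probability at most $L/N_1$.

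**Step 3: Calls in $S$ are unchanged.** The exchange for a gap $[a,b)$ has only two effects. In window $a$, it replaces $v$ by $v'$ in the average (6) at their parent. In windows $a<i<b$, it changes the visibility of nodes in the subtrees of $v$ and $v'$.

Thus the two denoisers agree exactly, at every input, in every window of $S$. This proves the proposition for $K$-call detectors.

**Step 4: Trajectories leave the true branch.** Consider one sampler that starts in a window $i\in S$. Gaps before $i$ cannot affect it. If there is no later gap, Step 3 applies. Otherwise let $[a,b)$ be the first later gap, with exchanged nodes $v$ and $v'$, and write $N=N_{a+1}$. All later exchanges take place inside the subtree of $v$.

The starting level is at most $g_{i+1}\le g_a$. The sampler's view can therefore be simulated by adding noise to a view at level $g_a$. Its calls depend on $x$ only through that view, so Lemma A.3 applies to weights computed from any one of its calls.

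*Windows after $a$.* An answer can change only if $v$ or $v'$ satisfies the $(a,a+1)$-test. For $v$, apply Lemma A.3 with the indicators of this test as weights, using Lemma A.1(ii). For $v'$, apply (8), since its increment is independent of the reference run. Both probabilities are negligible.

*Window $a$.* Both denoisers select the same node, if any, and the answer can change only if that node is $w|a$. Let $\omega$ be the softmax weight of $v$ before the exchange, and $\omega'$ the weight of $v'$ after it. Lemma A.3 shows that $\mathbb E\omega$ is negligible.

For $\omega'$ we use the following form of the Vapnik–Chervonenkis inequality (Vershynin, 2018, §8.3). For $N$ independent samples and a class of sets of VC dimension $V$, the expected largest difference between empirical and true probabilities is $O(\sqrt{V/N})$.

The superlevel sets of the logits in (6) are halfspaces in $(\mu,\|\mu\|^2)$, so $V\le d+2$. Consider the centers whose logit strictly exceeds the $\lceil\sqrt N\rceil$-th largest logit of the $N$ ordinary children. This set has empirical probability at most $N^{-1/2}$. The independent center $\mu_{v'}$ therefore lies in it with probability $O(\sqrt{d/N})$. Outside it, $\omega'\le N^{-1/2}$.

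We conclude that $\mathbb E(\omega+\omega')\le e^{-c_0d}$, for a constant $c_0>0$ that does not depend on $\delta$. Set $\delta=e^{-c_0d/2}$.

By Lemma A.1(i), the two averages differ by $O(d)(\omega+\omega')$ in $\ell^1$ norm before the final rounding. Follow the preparation and then this sampler alone. By Step 2, w.h.p. the preparation uses no shift of $w|a$. When a rounded input is first used at $w|a$, its shift is independent of the history and of both averages. The probability that a given call is such a first use and the averages round differently is therefore at most

$$O(d)\,\mathbb E(\omega+\omega')/\delta=O(d)\,e^{-c_0d/2}.$$

Repeating a rounded input repeats both rounded averages. Hence, w.h.p., none of this sampler's answers changes. A union bound over the $K$ samplers completes the proof, and requires no independence between their views. ∎

### A.6 Proofs of the Findings

*Finding 1.* If $h>h_K$, choose $I$ with $H(I)=h_K$. Every $S\supseteq I$ has $H(S)\le h_K$, so $\beta_K(h)=0$.

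If $h<h_K$, divide $(0,\Gamma]$ into $n$ windows on whose closures $u$ varies by at most $h_K-h$. Given $\pi$, group the sets in its support by the windows they meet. Some group has probability at least $2^{-n}$. Let $S$ be its union, and let $I'$ contain the nonzero left endpoints of its windows. Then $|I'|\le K$ and $u_S\le u_{I'}+h_K-h$. By (7), $H(S)\ge h$. Hence $\beta_K(h)\ge2^{-n}$. Both claims now follow from Theorem 3.1.

*Finding 2.* For $h>H(\{\gamma\})$, use Theorem 4.1. For $h<H(\{\gamma\})$, let $\gamma$ lie in window $i$ and take $S=\{0,i\}$. Since $u_S(t)\le u_{\{\gamma\}}(t+\Delta)$, (7) gives $H(S)-3\eta\ge h$ for small $\eta$. Now $J\subseteq S$ always holds, so the argument in §4.3 gives $\mathrm{AUROC}\le1/2+e^{-cd}$. A constant score attains $1/2$.

*Finding 3.* Formula (1) extends continuously to $0\le\gamma_1\le\dots\le\gamma_K\le\Gamma$, so a minimizer $I$ exists. A nonconstant continuous $u$ differs from the step function $u_I$ at some level. Adding that level raises $u_I$ on an interval and strictly lowers $H$. The remaining claims follow from Findings 1 and 2. ∎

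### A.7 Proof of Theorem 5.1

By §A.2,

$$H(I)-h_\infty=\iint_{u_I(\gamma)<v\le u(\gamma)}\frac{d\gamma\,dv}{2(\gamma+v)^2}.\tag{11}$$

Introduce coordinates $s\in[0,T)$ and $r\in[0,T]$ by

$$\gamma(s)=\cosh T\,\frac{\sinh s}{\sinh(T-s)},\qquad v(r)=\cosh T\,\frac{\cosh r}{\cosh(T-r)} .$$

These are increasing maps onto $[0,\infty)$ and $[1,U]$. With $Z=\cosh T\sinh T$,

$$\gamma'=\frac Z{\sinh^2(T-s)},\qquad v'=\frac Z{\cosh^2(T-r)},\qquad\gamma+v=\frac{Z\cosh(s-r)}{\sinh(T-s)\cosh(T-r)} .$$

The measure in (11) becomes $\frac12\cosh^{-2}(s-r)\,ds\,dr$. A diagonal square of side $t$ has measure $\log\cosh t$. Let $s_1<\dots<s_K$ be the coordinates of $I$, and set $s_0=0$ and $s_{K+1}=T$.

*Upper bound.* Take $s_k=k\ell$. Since $u$ is nondecreasing, the horizontal section of the region in (11) at height $v$ lies in a single interval $[s_k,s_{k+1})$. Here $k$ is the last index with $u(\gamma_k)<v$.

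The density is symmetric and decreasing in $|s-r|$. Among these intervals of equal length, the one containing $r$ therefore has the largest mass. So (11) is at most the total measure of the $K+1$ diagonal squares, which is $(K+1)\log\cosh\ell$.

*Lower bound.* For any $I$, take $\Gamma>\max I$ and continuous curves with $u(\gamma_k)=v(s_k)$ that rise to $v(s_{k+1})$ just after $\gamma_k$. As the rises become steeper, (11) tends to $\sum_{k=0}^K\log\cosh(s_{k+1}-s_k)$. By convexity, this is at least $(K+1)\log\cosh\ell$.

The final inequality in the theorem follows from $\log\cosh\ell\le\ell^2/2$. ∎
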